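# Network-Independent Eradication Thresholds for Two Subcritical SIS Viruses with Symmetric Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two viruses that would each die out alone may persist together if infection with either one multiplies the susceptibility to the other by a factor $\epsilon>1$. We ask how much the contact network can help them, in the coupled susceptible-infected-susceptible (SIS) model of Gracy et al. Let $R_1,R_2\le1$ be the reproduction numbers, and suppose that the two layers are undirected and that the healing rates of the two viruses are proportional. We prove that the mean-field model eradicates both viruses on every such network if, and only if, $\epsilon\le2$ or $R_1R_2<4(\epsilon-1)/\epsilon^2$. This is the threshold of a well-mixed population, and for $\epsilon>2$ only regular networks attain it. For arbitrary directed layers, the sharp condition is $\epsilon\min(R_1,R_2)\le1$. We then bound the time-integrated infection probabilities of the exact $4^n$-state Markov process by a linear single-virus model, whenever that model is stable. For undirected layers with unit healing rates, it follows that the best common bound on the two spectral radii that guarantees logarithmic extinction time is $2/\sqrt\epsilon-O(1/\epsilon)$ as $\epsilon\to\infty$.

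## 1. Introduction

A basic task of mathematical epidemiology is to decide how far transmission must be reduced for a disease to disappear. For one virus in a networked SIS model, a spectral radius settles the matter. The mean-field model converges to the healthy state exactly when the reproduction number is at most one (Lajmanovich and Yorke, 1976). On undirected graphs, a reproduction number bounded away from one from below also makes the underlying Markov process die out in logarithmic time (Ganesh et al., 2005).

Cooperating viruses behave differently. Gracy et al. (2022) proposed a two-layer model in which carrying one virus rescales the susceptibility to the other by a coupling parameter. They proved that two subcritical viruses are eradicated if the coupling parameters are at most one. In their simulations a subcritical pair still dies out at $\epsilon=2$, but persists at $\epsilon=1000$. This raises the question studied here: *how far below their individual thresholds must the viruses be pushed so that no network can sustain them, and which networks are the worst?*

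The answer is known for a well-mixed population. The curve $R_1R_2=4(\epsilon-1)/\epsilon^2$ goes back to the analysis of a clique by Beutel et al. (2012). The resulting bistability is studied by Chen et al. (2017), and Hébert-Dufresne et al. (2026) give a recent reduction of the well-mixed model. For heterogeneous networks, Sanz et al. (2014) compute invasion thresholds in a degree-based approximation. Pan et al. (2020) derive phase diagrams from an approximate two-dimensional reduction on a single shared graph. These analyses do not guarantee eradication from all initial states on a given network.

For the stochastic dynamics, the closest rigorous work is by Durrett and Yao (2020). They consider a related process on $\mathbb Z^d$, in which coinfection multiplies the recovery rate by $\mu$. They show that its critical value has order $\sqrt\mu$, with upper and lower constants that do not match. On general networks, the only global guarantee that we know for the present model with $\epsilon>1$ comes from multiplying the infection rates by $\epsilon$ and applying the single-virus results. It requires reproduction numbers of order $1/\epsilon$.

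We take the two coupling parameters to be equal. The contributions are the following.

i) We find the sharp mean-field eradication condition for subcritical viruses on undirected layers with proportional healing rates, together with all networks that attain it. The same condition holds for proportional rates on a shared directed graph; see Theorem 1 and Corollary 1.

ii) We show that without such an assumption the threshold falls to $1/\epsilon$, already on two nodes; see Theorem 2.

iii) We give a spectral extinction criterion for the exact Markov process, valid for directed layers and heterogeneous rates; see Theorem 3. On undirected layers with unit healing rates, it raises the admissible spectral radius from $1/\epsilon$ to $2/\sqrt\epsilon-5/\epsilon$ when $\epsilon>9$. The constant $2$ is optimal; see Corollary 2.

Sections 2 and 3 present the model and the questions. Sections 4 and 5 treat eradication and persistence in the mean-field model, and Section 6 treats the Markov process. Section 7 concludes. The proofs are in the Appendix.

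*Notation:* Let $[n]=\{1,\dots,n\}$. For $m\in\{1,2\}$, put $m'=3-m$. Vector inequalities are entrywise, and $a\gg b$ means that $a_i>b_i$ for all $i$. Scalar functions act on vectors entrywise. The spectral radius of $M$ is $\rho(M)$, and the largest real part of its eigenvalues is $s(M)$. A Metzler matrix has nonnegative off-diagonal entries.

## 2. The Model

There are $n$ agents. Virus $m$ has infection matrix $B^{(m)}=[\beta^{(m)}_{ij}]$ and healing matrix $D^{(m)}=\operatorname{diag}(\delta_i^{(m)})$.

In the *Markov process*, $\xi_i^{(m)}\in\{0,1\}$ indicates whether agent $i$ carries virus $m$, and $\beta_{ii}^{(m)}=0$. The coordinate $\xi_i^{(m)}$ jumps

$$
1\to0\ \text{ at rate }\delta_i^{(m)},\qquad
0\to1\ \text{ at rate }\big(1+(\epsilon-1)\xi_i^{(m')}\big)\sum_j\beta_{ij}^{(m)}\xi_j^{(m)}. \tag{1}
$$

Let $v_i(t)$ be the probability that agent $i$ carries at least one virus at time $t$. Let $T$ be the first time at which all agents are healthy.

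In the *mean-field model*, $x_i^{(m)}$ is the fraction of node $i$ infected by virus $m$ only, and $z_i$ is the fraction infected by both. Nodes may be subpopulations, so $\beta_{ii}^{(m)}>0$ is allowed. Put

$$
y^{(m)}=x^{(m)}+z,\qquad w=x^{(1)}+x^{(2)}+z,\qquad \lambda^{(m)}=B^{(m)}y^{(m)}.
$$

Then $x^{(m')}=w-y^{(m)}$. In the coordinates $u=(y^{(1)},y^{(2)},w)$, the nodewise equations of Gracy et al. (2022) read

$$
\begin{aligned}
\dot y_i^{(m)}&=-\delta_i^{(m)}y_i^{(m)}+\big(1-w_i+\epsilon(w_i-y_i^{(m)})\big)\lambda_i^{(m)},\\
\dot w_i&=(1-w_i)\big(\lambda_i^{(1)}+\lambda_i^{(2)}\big)-\delta_i^{(1)}(w_i-y_i^{(2)})-\delta_i^{(2)}(w_i-y_i^{(1)}).
\end{aligned}\tag{2}
$$

The compact convex set $\mathcal D=\{x^{(1)},x^{(2)},z\ge\mathbf 0,\ w\le\mathbf 1\}$ is positively invariant (Gracy et al., 2022, Lemma 1). We say that *eradication holds* if the healthy state $u=\mathbf 0$ is globally asymptotically stable in $\mathcal D$. Any other equilibrium is *endemic*. It is *coexisting* if $x^{(1)},x^{(2)},z\gg\mathbf 0$.

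Define

$$
K_m=(D^{(m)})^{-1}B^{(m)},\qquad R_m=\rho(K_m),\qquad \tau=\frac{4(\epsilon-1)}{\epsilon^2}.
$$

Virus $m$ is *subcritical* if $R_m\le1$. Layer $m$ is *regular* if $K_m\mathbf 1=R_m\mathbf 1$.

## 3. Problem Formulation

### 3.1. Problem Statements

(i) For which subcritical pairs $(R_1,R_2)$ does eradication hold on all undirected networks with proportional healing rates? Which networks are the first to sustain the viruses?

(ii) How does the answer change if the layers and healing rates are arbitrary?

(iii) Is there a corresponding guarantee for the Markov process?

### 3.2. Key Assumptions and Preliminaries

**Assumption 1.** We have $\epsilon>1$, and all healing rates are positive. The matrices $B^{(1)}$ and $B^{(2)}$ are nonnegative and irreducible (positive, if $n=1$).

**Assumption 2.** There is a vector $\pi\gg\mathbf 0$ for which one of the following holds:

(a) $\operatorname{diag}(\pi)K_m$ is symmetric for $m=1,2$;

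(b) $\pi^\top K_m=R_m\pi^\top$ for $m=1,2$.

Case (a) includes any two symmetric matrices $B^{(1)},B^{(2)}$ when $D^{(2)}$ is a multiple of $D^{(1)}$. The two graphs need not be related. Case (b) includes directed graphs with $K_2$ a multiple of $K_1$.

Put $p=2$ in case (a) and $p=1$ in case (b). Then

$$
\sum_i\pi_i(K_my)_i^p\le R_m^p\sum_i\pi_iy_i^p\qquad\text{for all }y\ge\mathbf 0. \tag{3}
$$

Indeed, in case (a) the matrix $K_m$ is self-adjoint for the $\pi$-weighted inner product, so its norm is $R_m$. In case (b), (3) is an equality.

**Lemma 1.** *Under Assumption 1, the Jacobian of (2) is Metzler on $\mathcal D$. Eradication holds if, and only if, there is no endemic equilibrium.*

*Proof:* See the Appendix. ∎

This does not conflict with the sign-pattern argument of Gracy et al. (2022, Theorem 4), which concerns orthant orders in the coordinates $(x^{(1)},x^{(2)},z)$.

For $a,b\ge0$, define

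$$
Z=1+a+b+\epsilon ab,\qquad f_1(a,b)=\frac{a(1+\epsilon b)}{Z},\qquad f_2(a,b)=\frac{b(1+\epsilon a)}{Z}.
$$

**Lemma 2.** *Under Assumption 1, the equilibria of (2) in $\mathcal D$ correspond to the nonnegative solutions $a,b\in\mathbb R^n$ of*

$$
a=K_1f_1(a,b),\qquad b=K_2f_2(a,b), \tag{4}
$$

*through $(1-w,x^{(1)},x^{(2)},z)=(1,a,b,\epsilon ab)/Z$, so that $y^{(m)}=f_m(a,b)$. Moreover:*

*i) If $R_1,R_2\le1$, then every endemic equilibrium has $a,b\gg\mathbf 0$.*

*ii) If some $a,b\gg\mathbf 0$ satisfy $a\le K_1f_1(a,b)$ and $b\le K_2f_2(a,b)$, then a coexisting equilibrium exists.*

*Proof:* See the Appendix. ∎

## 4. Analysis of the Disease-Free Equilibrium

On a heterogeneous network, each virus may be strongest at different nodes. We must therefore show that whatever one virus gains at a node, the other loses there. The following inequality does this, with weights that do not depend on the node.

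**Lemma 3.** *Let $\epsilon>2$ and $p\in\{1,2\}$, and let $r_1,r_2\in(0,1]$ satisfy $r_1r_2=\tau$. Then*

$$
a^*=\frac{r_1}2-\frac1\epsilon,\qquad b^*=\frac{r_2}2-\frac1\epsilon
$$

*are positive, $r_1f_1(a^*,b^*)=a^*$, and $r_2f_2(a^*,b^*)=b^*$. For all $a,b>0$,*

$$
\Big(\frac{r_1f_1(a,b)}{a^*}\Big)^p+\Big(\frac{r_2f_2(a,b)}{b^*}\Big)^p\le\Big(\frac a{a^*}\Big)^p+\Big(\frac b{b^*}\Big)^p, \tag{5}
$$

*with equality only at $(a^*,b^*)$.*

*Proof:* See the Appendix. ∎

Summing (5) over the nodes and comparing with (3) gives the first main result.

**Theorem 1.** *Consider system (2) under Assumptions 1 and 2, with $R_1,R_2\le1$. Eradication holds in each of the following cases:*

*i) $\epsilon\le2$;*

*ii) $\epsilon>2$ and $R_1R_2<\tau$;*

*iii) $\epsilon>2$, $R_1R_2=\tau$, and at least one layer is not regular.*

*Proof:* See the Appendix. ∎

Without Assumption 2, only the elementary comparison with a single virus remains.

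**Proposition 1.** *Under Assumption 1, if $R_1,R_2\le1$ and $\epsilon\min(R_1,R_2)\le1$, then eradication holds.*

*Proof:* See the Appendix. ∎

## 5. Persistence of Viruses

We now show that neither condition of Section 4 can be relaxed. Regular networks behave like a well-mixed population.

**Proposition 2.** *Under Assumption 1, let $\epsilon>2$, $R_1,R_2\le1$ and $R_1R_2\ge\tau$. If both layers are regular, then (2) has a coexisting equilibrium.*

*Proof:* See the Appendix. ∎

In a directed network, each virus can heavily infect the node where the other reproduces, at almost no cost in spectral radius.

**Theorem 2.** *Let $R_1,R_2\le1$ and $\epsilon>1$ be numbers with $\epsilon\min(R_1,R_2)>1$. There is a two-node network that satisfies Assumption 1, has these reproduction numbers, and has a coexisting equilibrium. It can be chosen with $D^{(1)}=D^{(2)}=I$. Alternatively, it can be chosen with $B^{(1)}$ and $B^{(2)}$ symmetric.*

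*Proof:* See the Appendix. ∎

The last sentence shows that symmetric layers alone do not suffice for Theorem 1: a restriction on the healing rates is needed. Theorems 1 and 2 and Propositions 1 and 2 together give the following.

**Corollary 1.** *Fix $\epsilon>1$ and $R_1,R_2\in(0,1]$. Consider the networks that satisfy Assumption 1 and have these reproduction numbers.*

*i) Eradication holds on all of them that satisfy Assumption 2 if, and only if, $\epsilon\le2$ or $R_1R_2<\tau$. If $\epsilon>2$ and $R_1R_2=\tau$, the exceptions among those networks are exactly the ones with two regular layers.*

*ii) Eradication holds on all of them if, and only if, $\epsilon\min(R_1,R_2)\le1$.*

Corollary 1 settles Questions (i) and (ii) of Section 3.1.

## 6. Analysis of the Markov Process

Theorem 1 does not transfer directly to (1), because the mean-field model is not always an upper bound. Take two agents. With probability $1/2$, let agent 1 carry only virus 2 and agent 2 only virus 1. Otherwise, let both be healthy. The probability that agent 1 carries virus 1 then grows initially at rate $\epsilon\beta^{(1)}_{12}/2$, whereas (2) gives the smaller rate $(1+\epsilon)\beta_{12}^{(1)}/4$.

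We compare (1) instead with a *single* virus that spreads on both layers and has the effective healing rates

$$
c_i=4\sqrt{\frac{\delta_i^{(1)}\delta_i^{(2)}}{\epsilon}}-\frac{10\max(\delta_i^{(1)},\delta_i^{(2)})}{\epsilon}.
$$

Put $H=B^{(1)}+B^{(2)}-\operatorname{diag}(c_i)$.

**Theorem 3.** *Consider process (1) under Assumption 1, and suppose that $s(H)<0$. For every initial distribution and every $t\ge0$,*

$$
\int_t^\infty v(r)\,dr\le\int_t^\infty e^{Hr}v(0)\,dr. \tag{6}
$$

*If, in addition, $B^{(1)}+B^{(2)}$ is symmetric, then $\mathrm E\,T\le(1+\ln n)/|s(H)|$.*

*Proof:* See the Appendix. ∎

The proof splits the infection pressure on an agent into two parts. One part infects the agent while it is healthy. The other restores a lost virus before the remaining one is also lost. A long total infection time requires the product of the two parts to be large, and this produces the square root in $c_i$.

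The complete graph provides the converse.

**Proposition 3.** *Fix $\epsilon>2$, $R_1,R_2\in(0,1]$ with $R_1R_2>\tau$, and $\delta^{(1)},\delta^{(2)}>0$. Let $\delta_i^{(m)}=\delta^{(m)}$, and let $\beta_{ij}^{(m)}=\delta^{(m)}R_m/(n-1)$ for $i\ne j$. If all agents start with both viruses, then $\Pr(T>e^{cn})\to1$ as $n\to\infty$, for some $c>0$.*

*Proof:* See the Appendix. ∎

For fixed healing rates and large $\epsilon$, Proposition 3 applies with $\rho(B^{(1)})=\rho(B^{(2)})=2\sqrt{\delta^{(1)}\delta^{(2)}/\epsilon}$. Hence the constant $4$ in $c_i$ cannot be increased.

Now take unit healing rates. Call $\rho\ge0$ *safe* if $\mathrm E\,T/(1+\ln n)$ is bounded over all $n$, all initial states, and all symmetric irreducible layers with $\rho(B^{(1)}),\rho(B^{(2)})\le\rho$. Let $\rho_c(\epsilon)$ be the supremum of the safe values.

**Corollary 2.** *For $\epsilon>2$,*

$$
\frac2{\sqrt\epsilon}-\frac5\epsilon\le\rho_c(\epsilon)\le\frac{2\sqrt{\epsilon-1}}{\epsilon}.
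$$

*Proof:* For symmetric layers, $s(H)\le2\rho-4/\sqrt\epsilon+10/\epsilon$, so Theorem 3 gives the lower bound. If $\rho>\sqrt\tau$, apply Proposition 3 with $R_1=R_2=\min(\rho,1)$. ∎

Corollary 2 answers Question (iii) of Section 3.1 to leading order in $\epsilon$. At the value $\epsilon=1000$ used by Gracy et al. (2022), it gives $0.058<\rho_c<0.064$. The single-virus comparison gives only $\rho_c\ge0.001$.

## 7. Conclusion

For two subcritical viruses with a common coupling parameter, the well-mixed population is the worst case of the mean-field model among undirected networks with proportional healing rates. Directed layers, or unrelated healing rates, can lower the threshold to $1/\epsilon$. For the exact process on undirected layers with unit healing rates and a common spectral bound, the well-mixed threshold is correct to leading order in $\epsilon$.

Three questions remain open. We have not determined whether $\rho_c(\epsilon)=2\sqrt{\epsilon-1}/\epsilon$ for each $\epsilon>2$. Theorem 3 constrains the sum of the two layers, so it does not recover the product condition of Theorem 1 when their spectral radii differ. Finally, we have not determined the sharp region for unequal coupling parameters.

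## Appendix

**Proof of Lemma 1:** The only off-diagonal derivatives that can be nonzero are

$$
\frac{\partial\dot y_i^{(m)}}{\partial y_j^{(m)}}=(1-w_i+\epsilon x_i^{(m')})\beta_{ij}^{(m)}\quad(j\ne i),\qquad
\frac{\partial\dot y_i^{(m)}}{\partial w_i}=(\epsilon-1)\lambda_i^{(m)},
$$

$$
\frac{\partial\dot w_i}{\partial y_j^{(m)}}=(1-w_i)\beta_{ij}^{(m)}+\delta_i^{(m')}1_{i=j}.
$$

All are nonnegative on $\mathcal D$.

The rest is the standard comparison argument (Smith, 1995). Since $\mathcal D$ is convex, the difference of two trajectories solves a linear system with a time-varying Metzler matrix. Hence the flow preserves the entrywise order of $u$.

The point $u=\mathbf 1$ is the largest in $\mathcal D$. Its trajectory is therefore nonincreasing, dominates all others, and converges to an equilibrium. If there is no endemic equilibrium, all trajectories converge to $\mathbf 0$ uniformly. Together with continuous dependence on the initial state, this also gives stability. The converse is immediate. ∎

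**Proof of Lemma 2:** For fixed $\lambda_i^{(1)},\lambda_i^{(2)}$, the equations of node $i$ are the forward equations of a four-state Markov chain. The healthy state can be reached from every state, so the stationary law is unique.

Put $a_i=\lambda_i^{(1)}/\delta_i^{(1)}$ and $b_i=\lambda_i^{(2)}/\delta_i^{(2)}$. The weights $(1,a_i,b_i,\epsilon a_ib_i)$ satisfy detailed balance, so they give the stationary law. The relations $\lambda^{(m)}=B^{(m)}y^{(m)}$ then become (4).

i) If $a_i=0$, then (4) gives $a_j=0$ whenever $\beta_{ij}^{(1)}>0$. By irreducibility, $a=\mathbf 0$ or $a\gg\mathbf 0$, and likewise for $b$. Suppose that $a\gg\mathbf 0$ and $b=\mathbf 0$. Then $f_1\ll a$, so $a\ll K_1a$. Multiplying by the left Perron vector of $K_1$ gives $R_1>1$, a contradiction. The other case is symmetric.

ii) The ratio $f_1/(1-f_1)=a(1+\epsilon b)/(1+b)$ is nondecreasing in $a$ and $b$. Hence so is $f_1$, and likewise $f_2$. Iterating the right side of (4) from the given pair produces a nondecreasing sequence. It is bounded because $f_m\le1$, and its limit is a positive solution of (4). ∎

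The proof of Lemma 3 uses one scalar inequality.

**Lemma 4.** *Let $X>0$, $Y\ge1/2$, $h=2Y-1$ and $p\in\{1,2\}$. Then*

$$
(2X)^p(Y^p+h^p)\le(1+XY)^p(X^p+h^p).
$$

*Proof:* Put $\mu=XY$ and $g=Yh$. After multiplication by $Y^p$, the claim is

$$
(2\mu)^p(Y^p+h^p)\le(1+\mu)^p(\mu^p+g^p).
$$

Since $g-1=(h-Y)(2Y+1)$, we have $4(Y-h)^2\le(g-1)^2$.

For $p=2$, this gives $4(Y^2+h^2)\le g^2+6g+1$. The claim follows from

$$
(1+\mu)^2(\mu^2+g^2)-\mu^2(g^2+6g+1)=(\mu^2-g)^2+2\mu(\mu-g)^2.
$$

For $p=1$, it gives

$$
4(Y+h)^2\le g^2+14g+1=(1+\sqrt g)^4-4\sqrt g\,(1-\sqrt g)^2.
$$

Therefore $2\mu(Y+h)\le\mu(1+\sqrt g)^2=(1+\mu)(\mu+g)-(\mu-\sqrt g)^2$. ∎

**Proof of Lemma 3:** We have $r_m\ge\tau>2/\epsilon$, so $a^*,b^*>0$. Define

$$
U=\frac{2(1+\epsilon a)}{\epsilon r_1},\qquad V=\frac{2(1+\epsilon b)}{\epsilon r_2},\qquad k_m=\frac{\epsilon r_m}{\epsilon r_m-2}>1.
$$

Then

$$
a/a^*=1+k_1(U-1),\qquad b/b^*=1+k_2(V-1).
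$$

Since $\epsilon^2r_1r_2=4(\epsilon-1)$, we have $(\epsilon r_1-2)(\epsilon r_2-2)=2\epsilon(2-r_1-r_2)$. Together with $r_1,r_2\le1$, this gives

$$
|k_1-k_2|=\frac{|r_1-r_2|}{2-r_1-r_2}\le1. \tag{7}
$$

Next, $\epsilon Z=(1+\epsilon a)(1+\epsilon b)+\epsilon-1=(\epsilon-1)(1+UV)$. Hence

$$
\psi_1:=\frac{r_1f_1}{a}=\frac{2V}{1+UV},\qquad \psi_2:=\frac{r_2f_2}{b}=\frac{2U}{1+UV},\qquad \psi_1\psi_2\le1.
$$

In particular, $\psi_1=\psi_2=1$ exactly when $U=V=1$, that is, at $(a^*,b^*)$. This proves the two stated identities.

Put $t=(b/b^*)/(a/a^*)$. Inequality (5) is equivalent to $G(t)\le0$, where

$$
G(t)=\psi_1^p-1+t^p(\psi_2^p-1).
$$

If $\psi_1,\psi_2\le1$, this holds, with equality only when $\psi_1=\psi_2=1$.

Otherwise, by symmetry, assume that $\psi_1>1$. Then $\psi_2<1$ and $U<V$. With $\psi_1,\psi_2$ held fixed, $G$ is strictly decreasing on $(0,\infty)$. To obtain $G(t)<0$, it thus suffices to find $t_0\in(0,t)$ with $G(t_0)\le0$.

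*Case 1: $U\le1\le V$.* Here $a/a^*\le U$ and $b/b^*\ge V$, and at least one of these is strict. So $t>t_0:=V/U$. Since $t_0\psi_2=\psi_1$ and $\psi_1^2=t_0\psi_1\psi_2\le t_0$,

$$
G(t_0)=2\psi_1^p-1-t_0^p\le-(1-t_0^{p/2})^2\le0.
$$

*Case 2: $1<U<V$.* Put $P=U-1$ and $Q=V-1$. By (7),

$$
t\ge\frac{1+k_2Q}{1+P+k_2P}.
$$

The derivative of the right side with respect to $k_2$ has the sign of $Q(1+P)-P>0$. Lowering $k_2$ to $1$ gives $t>t_0:=V/(2U-1)$. The inequality $G(t_0)\le0$ is Lemma 4 with $(X,Y)=(V,U)$.

*Case 3: $U<V<1$.* Put $P=1-U$ and $Q=1-V$. Since $1-k_1P=a/a^*>0$, (7) gives

$$
t\ge\frac{1-Q-k_1Q}{1-k_1P}.
$$

The derivative of the right side with respect to $k_1$ has the sign of $P-Q-PQ=2V-1-UV$. This is positive because $\psi_1>1$, and in particular $2V-1>0$. Lowering $k_1$ to $1$ keeps the denominator positive and gives $t>t_0:=(2V-1)/U$. The inequality $G(t_0)\le0$ is Lemma 4 with $(X,Y)=(U,V)$. ∎

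**Proof of Theorem 1:** By Lemma 1, it suffices to exclude endemic equilibria. Suppose that one exists. By Lemma 2, it has $a=K_1y^{(1)}\gg\mathbf 0$, $b=K_2y^{(2)}\gg\mathbf 0$ and $z\gg\mathbf 0$.

i) By (2), $y_i^{(1)}=a_i\phi_i$, where

$$
0<\phi_i=1-y_i^{(1)}+(\epsilon-1)x_i^{(2)}<1-y_i^{(1)}+y_i^{(2)}.
$$

Convexity gives $\phi_i^{-p}\ge1+p(1-\phi_i)$. Hence

$$
a_i^p>(y_i^{(1)})^p\big(1+p(y_i^{(1)}-y_i^{(2)})\big).
$$

By (3) and $R_1\le1$, it follows that $\sum_i\pi_i(y_i^{(1)})^p(y_i^{(1)}-y_i^{(2)})<0$. Adding the same inequality with the viruses exchanged gives

$$
\sum_i\pi_i\big((y_i^{(1)})^p-(y_i^{(2)})^p\big)\big(y_i^{(1)}-y_i^{(2)}\big)<0.
$$

This is impossible, because every term is nonnegative.

ii) and iii) Since $R_1R_2\le\tau<1$, we can choose $r_m\in[R_m,1]$ with $r_1r_2=\tau$. By (3),

$$
\sum_i\pi_i\Big[\Big(\frac{a_i}{a^*}\Big)^p+\Big(\frac{b_i}{b^*}\Big)^p\Big]\le\sum_i\pi_i\Big[\Big(\frac{r_1y_i^{(1)}}{a^*}\Big)^p+\Big(\frac{r_2y_i^{(2)}}{b^*}\Big)^p\Big].
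$$

Lemma 3 gives the reverse inequality at every node. Equality therefore holds at every node, so $a=a^*\mathbf 1$ and $b=b^*\mathbf 1$.

Now (4) reads $K_m\mathbf 1=r_m\mathbf 1$ for $m=1,2$. Thus $R_m=r_m$, both layers are regular, and $R_1R_2=\tau$. This contradicts the hypothesis in both cases. ∎

**Proof of Proposition 1:** By Lemma 2, an endemic equilibrium would have $a,b\gg\mathbf 0$. Since $f_1\ll\epsilon a$, (4) gives $a\ll\epsilon K_1a$. Multiplying by the left Perron vector gives $\epsilon R_1>1$. Likewise $\epsilon R_2>1$, which contradicts the hypothesis. Lemma 1 completes the proof. ∎

**Proof of Proposition 2:** Choose $r_m\in(0,R_m]$ with $r_1r_2=\tau$. By Lemma 3 and regularity, the pair $(a^*\mathbf 1,b^*\mathbf 1)$ satisfies the hypothesis of Lemma 2 ii). ∎

**Proof of Theorem 2:** Choose $\kappa$ with $1/\epsilon<\kappa<\min(R_1,R_2)$. We have

$$
\lim_{A\to\infty}\ \lim_{\alpha\downarrow0}\ \frac{f_1(\alpha,A)}{\alpha}=\epsilon.
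$$

Hence there are $\alpha,A>0$ such that $\varphi:=f_1(\alpha,A)=f_2(A,\alpha)$ satisfies $\kappa\varphi\ge\alpha$. Put $L=A/\varphi$ and

$$
K_1=\begin{bmatrix}\kappa&R_1(R_1-\kappa)/L\\ L&0\end{bmatrix},\qquad
K_2=\begin{bmatrix}0&L\\ R_2(R_2-\kappa)/L&\kappa\end{bmatrix}.
$$

Each $K_m$ is irreducible, with eigenvalues $R_m$ and $\kappa-R_m$. So $\rho(K_m)=R_m$.

For $a=(\alpha,A)^\top$ and $b=(A,\alpha)^\top$,

$$
K_1f_1(a,b)\ge(\kappa\varphi,L\varphi)^\top\ge a,\qquad K_2f_2(a,b)\ge(L\varphi,\kappa\varphi)^\top\ge b.
$$

Lemma 2 ii) now gives a coexisting equilibrium for $B^{(m)}=D^{(m)}K_m$, whatever the positive diagonal matrices $D^{(m)}$ are. We may take $D^{(m)}=I$. We may instead take $\delta_1^{(m)}(K_m)_{12}=\delta_2^{(m)}(K_m)_{21}$, which makes $B^{(m)}$ symmetric. ∎

The proof of Theorem 3 needs the following correlation inequality. Its use to bound infection terms in single-virus epidemics is due to Donnelly (1993).

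**Lemma 5** (Harris, 1977; Liggett, 1985, Theorems II.2.14 and III.2.2)**.** *Consider a continuous-time Markov process on $\{0,1\}^N$, with $N$ finite, that changes one coordinate at a time. Suppose that its rates $0\to1$ are nondecreasing in the configuration and its rates $1\to0$ are nonincreasing. If the initial state is deterministic, then at each time any two nondecreasing functions of the configuration have nonnegative covariance.*

**Proof of Theorem 3:** Since $H$ is Metzler and $s(H)<0$, we have $-H^{-1}\ge0$ and $c_i>0$ for all $i$.

For a function $\varphi$ that vanishes at the healthy configuration, write

$$
\langle\varphi\rangle=\mathrm E\int_0^\infty\varphi(\xi(t))\,dt.
$$

This is finite, because the chain is finite and the healthy configuration is absorbing and reachable from every state.

Fix an agent $i$. Abbreviate $\xi_m=\xi_i^{(m)}$, $\delta_m=\delta_i^{(m)}$ and $\lambda_m=\sum_j\beta_{ij}^{(m)}\xi_j^{(m)}$. Let $\bar\delta$ and $\underline\delta$ be the larger and the smaller of $\delta_1,\delta_2$, and let $g=\sqrt{\delta_1\delta_2}$. Put

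$$
\chi=(1-\xi_1)(1-\xi_2),\qquad W_i=\langle1-\chi\rangle,\qquad Y_m=\langle\xi_m\rangle,\qquad X_m=\langle\xi_m(1-\xi_{m'})\rangle.
$$

Then $W_i=\int_0^\infty v_i(t)\,dt$ and $Y_1+Y_2=2W_i-X_1-X_2$.

*Step 1: pressure while the agent is healthy.* Integrating the forward equation for $v_i$ over $[0,\infty)$ gives

$$
v_i(0)+\langle(\lambda_1+\lambda_2)\chi\rangle=\delta_1X_1+\delta_2X_2. \tag{8}
$$

*Step 2: pressure while the agent carries the other virus.* We claim that, for every $\nu>0$ and $m=1,2$,

$$
\epsilon\langle\lambda_{m'}\xi_m\rangle\ge(2\nu g-3\bar\delta)Y_m-\nu^2\delta_mX_m. \tag{9}
$$

By symmetry, take $m=2$. Call a maximal time interval on which $\xi_2=1$ an *episode*, and condition on the history up to the start of an episode. The episode ends at the constant rate $\delta_2$. During it, the process therefore has the law of a modified process, killed at an independent exponential time of rate $\delta_2$. The modified process is (1) with the recovery of agent $i$ from virus 2 suppressed. It satisfies the hypotheses of Lemma 5.

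In the modified process at time $r$, let $q(r)=\Pr(\xi_1=0)$ and $\ell(r)=\mathrm E\,\lambda_1$. Both $\xi_1$ and $\lambda_1$ are nondecreasing functions of the configuration, so Lemma 5 gives

$$
\dot q=\delta_1(1-q)-\epsilon\,\mathrm E[(1-\xi_1)\lambda_1]\ge\delta_1(1-q)-\epsilon q\ell.
$$

Put $\theta=\nu\sqrt{\delta_2/\delta_1}$ and

$$
\Psi(q)=\int_0^q\max(2\theta-\theta^2\zeta,0)\,d\zeta.
$$

Then $0\le\Psi\le2$, $\Psi'\ge0$, $\Psi'(q)\ge2\theta-\theta^2q$, and $q\Psi'(q)\le1$. Consequently,

$$
\frac d{dr}\Psi(q)\ge\delta_1(2\theta-\theta^2q-1)-\epsilon\ell=2\nu g-\nu^2\delta_2q-\delta_1-\epsilon\ell.
$$

Multiply by $e^{-\delta_2r}$ and integrate over $[0,\infty)$. By integration by parts, the left side is at most $2=2\delta_2\int_0^\infty e^{-\delta_2r}dr$. Since $\delta_1+2\delta_2\le3\bar\delta$, we obtain

$$
\epsilon\int_0^\infty e^{-\delta_2r}\ell\,dr\ge(2\nu g-3\bar\delta)\int_0^\infty e^{-\delta_2r}dr-\nu^2\delta_2\int_0^\infty e^{-\delta_2r}q\,dr.
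$$

The three integrals are the conditional expected contributions of the episode to $\langle\lambda_1\xi_2\rangle$, $Y_2$ and $X_2$, respectively. Summing over the episodes, using the strong Markov property, proves (9).

*Step 3: adding the two parts.* Choose $\nu=\sqrt\epsilon-g/\underline\delta$. This is positive, because $c_i>0$ implies $\sqrt\epsilon>\bar\delta/g=g/\underline\delta$. Since $\chi+\xi_m\le1$, (8) and (9) give

$$
\begin{aligned}
\epsilon\big(v_i(0)+\langle\lambda_1+\lambda_2\rangle\big)
&\ge(\epsilon-\nu^2)(\delta_1X_1+\delta_2X_2)+(2\nu g-3\bar\delta)(2W_i-X_1-X_2)\\
&\ge\big[(\epsilon-\nu^2)\underline\delta-2\nu g\big](X_1+X_2)+(4\nu g-6\bar\delta)W_i.
\end{aligned}
$$

The bracket equals $g(\sqrt\epsilon-\nu)\ge0$. Also, $4\nu g-6\bar\delta=4g\sqrt\epsilon-10\bar\delta=\epsilon c_i$. Finally,

$$
\langle\lambda_1+\lambda_2\rangle\le\sum_j\big(\beta^{(1)}_{ij}+\beta^{(2)}_{ij}\big)W_j.
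$$

As $i$ was arbitrary, we conclude that

$$
-HW\le v(0). \tag{10}
$$

*Step 4: decay in time.* Let $W(t)=\int_t^\infty v(r)\,dr$. Applying (10) with the law at time $t$ as the initial distribution gives $\dot W(t)\le HW(t)$. Since $e^{Ht}\ge0$ and $-H^{-1}\ge0$,

$$
W(t)\le e^{Ht}W(0)\le e^{Ht}(-H)^{-1}v(0).
$$

This is (6).

If $H$ is symmetric, put $\gamma=-s(H)$, so that $\mathbf 1^\top e^{Hr}v(0)\le ne^{-\gamma r}$. As in Ganesh et al. (2005), we use $\Pr(T>r)\le\mathbf 1^\top v(r)$. With (6), this gives $\mathrm E\,T\le t+ne^{-\gamma t}/\gamma$ for every $t\ge0$. Take $t=(\ln n)/\gamma$. ∎

**Proof of Proposition 3:** Let $u\in\mathbb R^3$ list the fractions of agents that carry virus 1, virus 2, and at least one virus. Each coordinate jumps by at most $1/n$, and the total jump rate is at most $Ln$ for a constant $L$.

Let $F$ be the right side of (2) for one node with $\lambda^{(m)}=\delta^{(m)}R_my^{(m)}$, and let $\mathcal D$ be its state space. The drift of $u$ is at least $F(u)$, because $n/(n-1)>1$.

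Choose $r_m\in(0,R_m)$ with $r_1r_2=\tau$. By Lemmas 2 and 3, the one-node system with $r_m$ in place of $R_m$ has an equilibrium $u^*$ in the interior of $\mathcal D$. Raising $r_m$ to $R_m$ strictly increases all three components of the vector field at $u^*$, so $F(u^*)\gg\mathbf 0$. Choose $\eta,\gamma>0$ such that the cube $u^*-\eta\mathbf 1\le u\le u^*$ lies in the interior of $\mathcal D$, and $F\ge\gamma\mathbf 1$ on it.

Let $\sigma$ be the first time at which $u\ge u^*-\eta\mathbf 1$ fails. Then $\sigma\le T$. Suppose that $u_k\le u_k^*$ at some time before $\sigma$. The entrywise minimum of $u$ and $u^*$ lies in the cube and has the same $k$th coordinate as $u$. The Metzler property in Lemma 1 then gives $F_k(u)\ge\gamma$.

Put $\theta=\min(1,\gamma/L)$ and $\Phi_k=\exp(\theta n(u_k^*-u_k))$, and let $\mathcal L$ be the generator of (1). Before time $\sigma$, there are two cases.

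- If $u_k\le u_k^*$, the bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathcal L\Phi_k\le n\Phi_k(-\theta\gamma+L\theta^2)\le0$.
- If $u_k>u_k^*$, then $\Phi_k\le1$, so $\mathcal L\Phi_k\le2Ln$.

Initially $\Phi_k\le1$ for all $k$, while at time $\sigma$ some $\Phi_k$ exceeds $e^{\theta\eta n}$. Dynkin's formula for $\Phi_1+\Phi_2+\Phi_3$ therefore gives

$$
e^{\theta\eta n}\Pr(\sigma\le t)\le3+6Lnt.
$$

The claim follows with $c=\theta\eta/2$. ∎
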